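\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\B{\mathbb B}
\def\Sp{\mathbb S}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar x}
\def\O{\Omega}
\def\al{\alpha}
\def\bb{\beta}
\def\cl{{\rm cl}^*\,}
\def\co{{\rm co}\,}
\def\supp{{\rm supp}\,}
\def\pp{\mathfrak p}
\def\cc{\mathfrak c}
\def\h{\hfill$\square$}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\begin{document}
\begin{center}
{\bf SEQUENTIAL NORMAL COMPACTNESS OF CONVEX SETS\\ AND THE PROPERTIES OF CORSON AND EFREMOV}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} The exact extremal principle for two closed convex sets holds in any Banach space if one of the sets is sequentially normally compact (SNC). We ask in which real Banach spaces this assumption is strictly weaker than the compactly epi-Lipschitzian (CEL) property, which is an interiority condition. We prove that every space without Corson's property (C) contains a closed convex cone that is SNC but not CEL, while in every space with Efremov's property (E) all closed convex SNC sets are CEL. A conic relaxation of (E) is necessary and sufficient for the two notions to agree on closed convex sets. Property (C) itself is necessary and sufficient among dual spaces, spaces with a Markushevich basis, and spaces of density less than $\pp$. Assuming $\pp=\cc$, we construct an Asplund Banach lattice with weak$^*$ sequential dual ball, hence with property (C), whose positive cone is SNC but not CEL. Thus the sufficiency of (C) for spaces of density $\aleph_1$ is independent of ZFC.}

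\section{Introduction}

{\em Separation of convex sets} in infinite dimensions needs a hypothesis that keeps approximate separating functionals from vanishing in the weak$^*$ limit. The classical one is a nonempty interior. Variational analysis offers two substitutes: the {\em compactly epi-Lipschitzian} (CEL) property of Borwein and Str\'ojwas \cite{BS} and the weaker {\em sequential normal compactness} (SNC), on which the calculus of \cite{M} is built. Mordukhovich and Nam \cite[Theorem~2.5]{MN} showed that SNC suffices for the exact {\em convex extremal principle} in every Banach space, with no interiority assumption.

The convex CEL sets are well understood. By Borwein, Lucet, and Mordukhovich \cite{BLM}, a closed convex set is CEL exactly when its affine hull is closed and of finite codimension and the set has interior points relative to this hull. The known description of convex SNC sets \cite[Theorem~1.21]{M} {\em presupposes} relative interior points. So the principle of \cite{MN} goes beyond such interiority conditions only in spaces containing a closed convex set that is SNC but not CEL. Which spaces are these?

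The closest earlier work is that of Fabian and Mordukhovich \cite{FM}; see also \cite[Remark~2.4]{MN}. They proved that SNC agrees with its counterpart for nets in a class of spaces that includes the weakly compactly generated ones, and that the two notions differ for some sets whenever the dual ball is not weak$^*$ sequentially compact. They also separated SNC from CEL by a closed convex cone in a nonseparable Asplund space.

Our goal is to answer the question for convex sets in terms of the geometry of the space. Say that $X$ has {\em property} (N) if all of its closed convex SNC subsets are CEL. Recall that $X$ has {\em Corson's property} (C) \cite{Co} if a family of closed convex subsets of $X$ has a common point as soon as each countable subfamily does. It has {\em Efremov's property} (E) if every point in the weak$^*$ closure of a bounded convex set $A\subset X^*$ is the weak$^*$ limit of a sequence from $A$; see \cite{AMR,PY}. We prove, for all Banach spaces and without additional axioms, that
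\begin{equation}\label{main}
{\rm(E)}\;\Longrightarrow\;{\rm(N)}\;\Longrightarrow\;{\rm(C)},
\end{equation}
and that (N) is equivalent to a conic relaxation of (E). The first implication in \eqref{main} is a Josefson--Nissenzweig theorem for cones. The second rests on a linear version of the Juh\'asz--Szentmikl\'ossy theorem on convergent free sequences \cite{JS}. The three properties coincide for dual spaces, for spaces with a Markushevich basis, and for spaces of density less than $\pp$. Under the continuum hypothesis (CH) neither implication can be reversed.

Section~2 restates the problem in terms of weak$^*$ closed cones. Section~3 treats spaces without (C). Section~4 contains the characterization of (N) and its consequences. In Section~5 we assume $\pp=\cc$ and show that even a weak$^*$ sequential dual ball does not guarantee (N).

Throughout, $X$ is a {\em real Banach space}, $\B$, $\B^*$, $\B^{**}$ are the closed unit balls of $X$, $X^*$, $X^{**}$, and $\Sp^*$ is the unit sphere of $X^*$. We write $\cl A$ for the weak$^*$ closure, $\co A$ for the convex hull, $Y^\perp$ for the annihilator, and $\sigma_\O$ for the support function. The normal cone to a convex set $\O$ at $\ox\in\O$ is $N(\ox;\O):=\{f\in X^*|\;\sigma_{\O-\ox}(f)\le0\}$. The cardinal $\pp$ is the least size of a family of subsets of $\N$ whose finite intersections are infinite but for which no infinite set is contained, up to finitely many points, in each member. One has $\aleph_1\le\pp\le\cc:=2^{\aleph_0}$, and both CH and Martin's axiom give $\pp=\cc$. We use {\em Pol's theorem} \cite{Pol}: $X$ has (C) if and only if
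\begin{equation}\label{pol}
\big[A\subset X^*\mbox{ bounded},\;f\in\cl A\big]\Longrightarrow f\in\cl\co A_0\;\mbox{ for some countable }A_0\subset A.
\end{equation}

\section{Normal Compactness and Dual Cones}

We begin with the two notions to be compared.

\begin{Definition}{\bf(SNC and CEL sets).} Let $\O\subset X$ be closed and convex, and let $\ox\in\O$. The set $\O$ is {\sc SNC} at $\ox$ if $\|f_k\|\to0$ whenever $x_k\in\O$, $x_k\to\ox$, $f_k\in N(x_k;\O)$, and the sequence $(f_k)$ is weak$^*$ null. It is {\sc CEL} around $\ox$ if there are $\gamma>0$ and a compact set $C\subset X$ with
$$
\O\cap(\ox+\gamma\B)+t\gamma\B\subset\O+tC\;\mbox{ for all }\;t\in(0,\gamma).
$$
\end{Definition}

By a {\em dual cone} we mean a nonempty weak$^*$ closed convex cone $P\subset X^*$. It is {\em pointed} if $P\cap(-P)=\{0\}$. Consider two conditions on a dual cone $P$:
\begin{itemize}
\item[(S)] Every weak$^*$ null sequence in $P$ is norm null.
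\item[(T)] There is a finite set $F\subset X$ with $\|f\|\le\max_{x\in F}|\la f,x\ra|$ for all $f\in P$.
\end{itemize}
By homogeneity, (T) says that $0\notin\cl(P\cap\Sp^*)$. It clearly implies (S).

\begin{Lemma}{\bf(basic properties of dual cones).}\label{cones} Let $P$ be a dual cone.

{\bf(i)} If $P$ satisfies {\rm(S)}, then it satisfies {\rm(T)} if and only if $P\cap Y^\perp=\{0\}$ for some separable subspace $Y\subset X$.

{\bf(ii)} If $P$ satisfies {\rm(S)} but not {\rm(T)}, then the same is true of $P\cap Y^\perp$ for every separable subspace $Y\subset X$, and $Y$ can be chosen so that $P\cap Y^\perp$ is pointed.

{\bf(iii)} If $P$ is pointed, $A\subset P\cap\B^*$, and $0\notin\cl A$, then there is $x\in X$ with $\la f,x\ra\ge1$ for all $f\in A$.
\end{Lemma}
{\bf Proof.} In (i), condition (T) gives $P\cap Y^\perp=\{0\}$ for $Y:={\rm span}\,F$. Conversely, let $P\cap Y^\perp=\{0\}$ and let $(y_j)$ be dense in $Y$. If (T) fails, choose $f_k\in P\cap\Sp^*$ with $|\la f_k,y_j\ra|\le1/k$ for $j\le k$. All weak$^*$ cluster points of $(f_k)$ lie in $P\cap Y^\perp$. By compactness $(f_k)$ is weak$^*$ null, contrary to (S).

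The first part of (ii) follows from (i), since the sum of two separable subspaces is separable. The weak$^*$ closed subspace $L:=P\cap(-P)$ is the dual of a quotient of $X$ and satisfies (S). The Josefson--Nissenzweig theorem \cite[Chapter~XII]{D} states that the dual sphere of any infinite-dimensional Banach space contains a weak$^*$ null sequence. Hence $\dim L<\infty$, and it suffices to take a finite-dimensional $Y$ with $L\cap Y^\perp=\{0\}$.

In (iii), the origin is an extreme point of $P$. If it belonged to the weak$^*$ compact set $\cl\co A\subset P$, then Milman's theorem would place it in $\cl A$. So it can be strictly separated from $\cl\co A$ by an element of $X$. \h

The next proposition is a convex form of the known dual descriptions of normal compactness; cf.\ \cite{BLM,FM,I}. We include the short proof.

\begin{Proposition}{\bf(reduction to dual cones).}\label{red} Let $\O\subset X$ be closed and convex, let $\ox\in\O$, and let $P_\O:=\{(f,r)\in X^*\times\R\,|\;\sigma_{\O-\ox}(f)\le r\}$.

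{\bf(i)} The set $\O$ is SNC at $\ox$ if and only if $P_\O$ satisfies {\rm(S)}, and it is CEL around $\ox$ if and only if $P_\O$ satisfies {\rm(T)}. Neither property depends on $\ox$.

{\bf(ii)} A closed convex cone $K\subset X$ is SNC (resp.\ CEL) if and only if $N(0;K)$ satisfies {\rm(S)} (resp.\ {\rm(T)}).

{\bf(iii)} The space $X$ has {\rm(N)} if and only if {\rm(S)} implies {\rm(T)} for all dual cones in $X^*$.
\end{Proposition}
{\bf Proof.} Suppose that $P_\O$ satisfies (S), and take $x_k,f_k$ as in the definition of SNC. Since $(f_k)$ is bounded, the pairs $(f_k,\la f_k,x_k-\ox\ra)\in P_\O$ are weak$^*$ null, and so $\|f_k\|\to0$. Conversely, let $\O$ be SNC at $\ox$ and let $(f_k,r_k)\in P_\O$ be weak$^*$ null. The Br{\o}ndsted--Rockafellar theorem \cite{Ph} gives $x_k\in\O$ and $g_k\in N(x_k;\O)$ with $\|x_k-\ox\|\le\sqrt{r_k}$ and $\|g_k-f_k\|\le\sqrt{r_k}$. Then $\|g_k\|\to0$, and hence $\|f_k\|\to0$.

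Condition (T) for $P_\O$ amounts to the existence of $c>0$ and a polytope $\Sigma\subset X$ such that
\begin{equation}\label{poly}
\|f\|\le\sigma_\Sigma(f)+c\,\sigma_{\O-\ox}(f)\;\mbox{ for all }\;f\in X^*.
\end{equation}
If $\O$ is CEL around $\ox$, then $\gamma\|f\|\le\sigma_C(f)+t^{-1}\sigma_{\O-\ox}(f)$ for a fixed $t\in(0,\gamma)$. Covering $C$ by finitely many balls of radius $\gamma/2$ yields \eqref{poly}. Conversely, \eqref{poly} gives $\B\subset\Sigma+c(\O-\ox)$, because the latter set is closed and convex. Put $\gamma:=\min\{1/2,1/(2c)\}$, and take $x\in\O\cap(\ox+\gamma\B)$, $b\in\gamma\B$, and $t\in(0,\gamma)$. Write $b+c(x-\ox)=s+c(w-\ox)$ with $s\in\Sigma$ and $w\in\O$. Then
$$
x+tb=(1-tc)x+tcw+ts\in\O+t\Sigma,
$$
so $\O$ is CEL around $\ox$. Replacing $\ox$ by $u\in\O$ transforms $P_\O$ by $(f,r)\mapsto(f,r+\la f,\ox-u\ra)$, which is an isomorphism for both the norm and the weak$^*$ topology. This proves (i). Assertion (ii) follows since $P_K=N(0;K)\times[0,\infty)$ for $\ox=0$.

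By the bipolar theorem every dual cone has the form $N(0;K)$, which gives the ``only if'' part of (iii). For the ``if'' part let $\O$ be SNC. Then $N(\ox;\O)$ satisfies (S) and therefore (T). Thus $N(\ox;\O)\cap Y^\perp=\{0\}$ for a finite-dimensional $Y$, i.e., $P_\O\cap(Y\times\R)^\perp=\{0\}$. Lemma~\ref{cones}(i), applied in $X\times\R$, shows that $P_\O$ satisfies (T). \h

\section{Spaces without Corson's Property}

In this section we prove the second implication in \eqref{main}. The starting point is the convex form of Arhangel'skii's free sequence argument \cite{A}; cf.\ \cite{MP}. Greek indices range over $\omega_1$.

\begin{Lemma}{\bf(free systems).}\label{free} The space $X$ fails {\rm(C)} if and only if there are a bounded family $(f_\al)$ in $X^*$ and a family $(x_\al)$ in $X$ such that
\begin{equation}\label{fs}
\la f_\al,x_\bb\ra\ge1\;\mbox{ for }\;\al<\bb,\qquad\la f_\al,x_\bb\ra\le1/2\;\mbox{ for }\;\al\ge\bb.
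\end{equation}
In this case one can arrange that $(x_\al)$ is bounded and $\la f_\al,x_\bb\ra=0$ for $\al\ge\bb$.
\end{Lemma}
{\bf Proof.} Given \eqref{fs}, take $f\in\bigcap_\bb\cl\{f_\al|\;\al\ge\bb\}$. Then $\la f,x_\bb\ra\le1/2$, and so $f\notin\cl\co\{f_\al|\;\al<\bb\}$, for every $\bb$. This violates \eqref{pol}.

Conversely, suppose that \eqref{pol} fails for $A$ and $f$. After a translation, $f=0$. Let $A'$ be the union of the sets $\cl\co A_0$ over all countable $A_0\subset A$. It is bounded, it contains the weak$^*$ closed convex hull of each of its countable subsets, and $0\in(\cl A')\setminus A'$. Having chosen $f_\xi\in A'$ and $x_\xi$ for $\xi<\al$, find by separation $x_\al$ with $\la f_\xi,x_\al\ra\ge1$ for all $\xi<\al$. Some sequence in $A'$ tends to zero on the countable set $\{x_\xi|\;\xi\le\al\}$. Let $f_\al\in A'$ be a weak$^*$ cluster point of it. Finally, pass to an uncountable set of indices on which $\|x_\al\|$ is bounded. \h

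The weak$^*$ closed cone generated by a free system may contain many additional limit points, over which \eqref{fs} gives no control. The main step is to make the system {\em converge} on the whole space.

\begin{Theorem}{\bf(SNC cones in spaces without property (C)).}\label{nec} The following are equivalent for any Banach space $X$:

{\bf(i)} $X$ fails {\rm(C)}.

{\bf(ii)} There are bounded families $(h_\al)$ in $X^*$ and $(y_\al)$ in $X$ such that $\la h_\al,y_\bb\ra\ge1$ for $\al<\bb$ and, for each $x\in X$, we have $\la h_\al,x\ra=0$ for all but countably many $\al$.

{\bf(iii)} There is a closed convex cone $K\subset X$ with empty interior such that for every countable set $E\subset N(0;K)$ some $v\in X$ satisfies $\|f\|\le\la f,v\ra$ for all $f\in E$.

Any cone as in {\rm(iii)} has dense span, is SNC, and is not CEL. In particular, {\rm(N)} implies {\rm(C)}.
\end{Theorem}
{\bf Proof.} We prove (i)$\Longrightarrow$(ii) in two cases.

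{\em Case 1: $X$ contains a family $(y_\bb)$ equivalent to the unit vector basis of $\ell_1(\omega_1)$.} Let $\lambda$ be the product Lebesgue measure on $[0,1]^{\omega_1}$, and let $\mathcal U$ be a free ultrafilter on $\N$. Define functionals of norm at most $2$ on $L_\infty(\lambda)$ by
$$
\psi_\al(u):=\lim_{n\to\mathcal U}\,n\int_{\{t\,|\;t_\al<1/n\}}u\,d\lambda-\int u\,d\lambda.
$$
Each $u$ depends on countably many coordinates, and $\psi_\al(u)=0$ for all other $\al$ by independence. For each $\bb$ choose positive numbers $\ve_{\al\bb}$, $\al<\bb$, with sum at most $1/2$. Let $u_\bb$ be twice the characteristic function of $\bigcup_{\al<\bb}\{t\,|\;t_\al<\ve_{\al\bb}\}$. Then $\psi_\al(u_\bb)\ge2-1=1$ for $\al<\bb$. Since $L_\infty(\lambda)$ is an injective Banach space, the assignment $y_\bb\mapsto u_\bb$ extends to a bounded linear operator $T\colon X\to L_\infty(\lambda)$. The functionals $h_\al:=\psi_\al\circ T$ satisfy (ii).

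{\em Case 2: $X$ contains no isomorphic copy of $\ell_1(\omega_1)$.} Take bounded families from Lemma~\ref{free} with $\la f_\al,x_\bb\ra=0$ for $\al\ge\bb$, and put
$$
Z_\bb:=\cl\{f_\al|\;\al\ge\bb\},\qquad Z:=\bigcap_\bb Z_\bb\ne\emptyset.
$$
All topological terms in this case refer to the weak$^*$ topology. By Talagrand's theorem \cite{T}, $X$ contains $\ell_1(\omega_1)$ if and only if $\B^*$ maps continuously onto $[0,1]^{\omega_1}$. By the Tietze extension theorem, $Z$ therefore admits no such map. Shapirovskii's theorem \cite{Sh} states that a nonempty compact space admitting no such map has a point of countable $\pi$-character. That is, there are $p\in Z$ and nonempty relatively open sets $V_i\subset Z$, $i\in\N$, such that every neighborhood of $p$ contains some $V_i$.

Choose open sets $W_i\subset X^*$ that meet $Z$ and satisfy $Z\cap\cl W_i\subset V_i$. For all $\al$ and $i$ pick $\gamma(\al,i)\ge\al$ with $f_{\gamma(\al,i)}\in W_i$. Let $\mathcal U$ be an ultrafilter on $\N$, possibly principal, that contains $\{i\,|\;V_i\subset U\}$ for every neighborhood $U$ of $p$. Define
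$$
g_\al:=\lim_{i\to\mathcal U}f_{\gamma(\al,i)}.
$$
We claim that $g_\al\to p$. Let $U$ be an open neighborhood of $p$. If $V_i\subset U$, then the compact sets $(Z_\bb\cap\cl W_i)\setminus U$ decrease with $\bb$ and have empty intersection, so they are empty from some $\bb_i$ on. If $\al$ exceeds all of these countably many $\bb_i$, then $f_{\gamma(\al,i)}\in U$ whenever $V_i\subset U$, and hence $g_\al\in\cl U$. This proves the claim.

Put $h_\al:=g_\al-p$. A real net indexed by $\omega_1$ that tends to zero is eventually zero, so each $x\in X$ is annihilated by all but countably many $h_\al$. Given $\bb$, choose $\bb'<\omega_1$ larger than all $\gamma(\al,i)$ with $\al<\bb$ and $i\in\N$, and put $y_\bb:=x_{\bb'}$. Then $\la p,y_\bb\ra=0$ and $\la g_\al,y_\bb\ra\ge1$ for $\al<\bb$, which gives (ii).

Next we prove (ii)$\Longrightarrow$(iii). Let $M$ bound the norms of both families, and set
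$$
D_\bb:=\cl\co\{h_\al|\;\al<\bb\},\qquad P:=\bigcup_{\bb\ge1}[0,\infty)D_\bb,\qquad D:=\cl\co\big(\{0\}\cup\{h_\al|\;\al<\omega_1\}\big).
$$
The set $P$ is a convex cone. For $f\in D_\bb$ we have $\la f,y_\bb\ra\ge1$ and $1/M\le\|f\|\le M$. Hence $P\cap\B^*\subset MD$ and
\begin{equation}\label{bp}
\|f\|\le\la f,My_\bb\ra\;\mbox{ for all }\;f\in[0,\infty)D_\bb.
\end{equation}
Let us check that $D\subset P$. Write $f\in D$ as the weak$^*$ limit, along an ultrafilter on some index set, of finite sums $\sum_\al c^j_\al h_\al$ with $c^j_\al\ge0$ and $\sum_\al c^j_\al\le1$. The function $m(\bb):=\lim_j\sum_{\al<\bb}c^j_\al$ is nondecreasing on $\omega_1$, so it is constant from some $\bb_0\ge1$ on. Put $g:=\lim_j\sum_{\al<\bb_0}c^j_\al h_\al\in[0,1]D_{\bb_0}$. Given $x\in X$, choose $\bb\ge\bb_0$ with $\la h_\al,x\ra=0$ for $\al\ge\bb$. Then
$$
|\la f-g,x\ra|\le M\|x\|\big(m(\bb)-m(\bb_0)\big)=0.
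$$
Thus $f=g\in P$. It follows that $P\cap\B^*=MD\cap\B^*$ is weak$^*$ compact, and $P$ is weak$^*$ closed by the Krein--\v Smulian theorem.

Define $K:=\{x\in X|\;\la f,x\ra\le0\mbox{ for all }f\in P\}$, so that $N(0;K)=P$. Each point of $K$ is annihilated by some $h_\al\in P\setminus\{0\}$, and therefore ${\rm int}\,K=\emptyset$. Each countable subset of $P$ lies in one cone $[0,\infty)D_\bb$, so \eqref{bp} gives (iii).

Finally, let $K$ be any cone as in (iii), and put $P:=N(0;K)$. The closed convex sets $H_f:=\{v\,|\;\la f,v\ra\ge\|f\|\}$, $f\in P$, have the countable intersection property. They have no common point $v$, since otherwise $-v+\B\subset K$. This proves (i). Taking $E=\{f,-f\}$ in (iii) shows that $P$ is pointed, so $K$ has dense span. Taking a sequence for $E$ gives (S). If (T) held, Lemma~\ref{cones}(iii) with $A=P\cap\Sp^*$ would produce a common point of the sets $H_f$. By Proposition~\ref{red}(ii), $K$ is SNC and not CEL. \h

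\begin{Remark}{\bf(on the proof and the extremal principle).} {\rm The division into two cases and the use of $\pi$-character follow Juh\'asz and Szentmikl\'ossy \cite{JS}. Their theorem, applied to $\B^*$, separates initial segments from tails only topologically, whereas \eqref{bp} requires separation by a single vector.

Case~1 does not use assumption (i). Hence every space containing $\ell_1(\omega_1)$ satisfies (i)--(iii); examples are $L_\infty[0,1]$, $BV[0,1]$, and the space of measures on $[0,1]$. In each of them \cite[Theorem~2.5]{MN} applies to a cone that has no interior points even relative to its closed span.}
\end{Remark}

\section{Josefson--Nissenzweig Theorem for Cones}

We now look for a weak$^*$ null {\em sequence} of unit vectors in a dual cone that contains a weak$^*$ null {\em net} of unit vectors. Property (E) cannot be applied directly, because convex combinations of unit vectors may be small in norm. We get around this by a Ramsey argument, modeled on Todorcevic's proof \cite{To} of the Bourgain--Fremlin--Talagrand theorem.

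A {\em coideal} is a nonempty family $\mathcal H$ of infinite subsets of $\N$ that is closed under supersets and such that $S\cup S'\in\mathcal H$ implies $S\in\mathcal H$ or $S'\in\mathcal H$. It is {\em selective} if for every decreasing sequence $(S_n)$ in $\mathcal H$ it contains a {\em diagonalization}, i.e., a set $\{n_1<n_2<\cdots\}\subset S_1$ with $n_{k+1}\in S_{n_k}$ for all $k$. We use {\em Mathias' theorem} \cite{Ma,To}: if $\mathcal H$ is a selective coideal and $\mathcal A\subset2^\N$ is analytic, then there is $H\in\mathcal H$ such that either all infinite subsets of $H$ belong to $\mathcal A$ or none does.

\begin{Lemma}{\bf(selectivity under property (C)).}\label{sel} Let $X$ have {\rm(C)}, let $P$ be a pointed dual cone, and let $g_n\in P\cap\Sp^*$ satisfy $0\in\cl\{g_n|\;n\in\N\}$. Then
$$
\mathcal H:=\big\{S\subset\N\,\big|\;0\in\cl\{g_n|\;n\in S\}\big\}
$$
is a selective coideal.
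\end{Lemma}
{\bf Proof.} It is clear that $\mathcal H$ is a coideal. Suppose that a decreasing sequence $(S_m)$ in $\mathcal H$ has no diagonalization in $\mathcal H$. Call a pair $(a,b)$ of finite, possibly empty, subsets of $\omega_1$ {\em ordered} if each element of $a$ is less than each element of $b$. We construct vectors $x_\gamma$, $\gamma<\omega_1$, so that for every ordered pair the set
$$
W(a,b):=\big\{n\,\big|\;\la g_n,x_\al\ra<1/2\mbox{ for }\al\in a,\;\;\la g_n,x_\bb\ra\ge1\mbox{ for }\bb\in b\big\}
$$
has infinite intersection with every $S_m$. For $b=\emptyset$ this holds for any choice of vectors, since $S_m\in\mathcal H$.

Assume that the requirement is met for all ordered pairs of subsets of $\gamma$. List the corresponding sets $W(a,b)$ as $W_1,W_2,\ldots$, repeating each of them infinitely often. Choose $n_1<n_2<\cdots$ with $n_1\in S_1\cap W_1$ and $n_{k+1}\in S_{n_k}\cap W_{k+1}$. The set $S:=\{n_k|\;k\in\N\}$ is a diagonalization, so $S\notin\mathcal H$. Lemma~\ref{cones}(iii) gives $x_\gamma$ with $\la g_n,x_\gamma\ra\ge1$ for $n\in S$. Each new ordered pair with nonempty second member has the form $(a,b\cup\{\gamma\})$ with $a,b\subset\gamma$. Its set contains $W(a,b)\cap S$, which is infinite and has only finitely many points outside each $S_m$. This completes the recursion.

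For fixed $\gamma$, the weak$^*$ compact sets $\{f\in\B^*|\;\la f,x_\al\ra\le1/2\}$, $\al\le\gamma$, and $\{f\in\B^*|\;\la f,x_\bb\ra\ge1\}$, $\bb>\gamma$, now have the finite intersection property. Let $f_\gamma$ be a common point of them. The resulting families satisfy \eqref{fs}, which contradicts (C) by Lemma~\ref{free}. \h

\begin{Theorem}{\bf(characterization of property (N)).}\label{char} The following are equivalent for any Banach space $X$:

{\bf(i)} Every closed convex SNC subset of $X$ is CEL.

{\bf(ii)} Every dual cone $P$ with $0\in\cl(P\cap\Sp^*)$ contains a weak$^*$ null sequence of unit vectors.

{\bf(iii)} If $A\subset X^*$ is bounded and convex, $0\in\cl A$, and $\inf_{f\in A}\|f\|>0$, then the smallest dual cone containing $A$ contains a weak$^*$ null sequence of unit vectors.

All of them hold if $X$ has Efremov's property {\rm(E)}.
\end{Theorem}
{\bf Proof.} The equivalence of (i) and (ii) is Proposition~\ref{red}(iii). Normalizing a weak$^*$ null net from $A$ shows that (ii) implies (iii). Normalizing a weak$^*$ null sequence from $A$ shows that (E) implies (iii).

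It remains to suppose that (ii) fails and to find a set $A$ as in (iii) inside some dual cone satisfying (S). If $X$ fails (C), take $A:=\co\{h_\al|\;\al<\omega_1\}$ and the cone $P$ from the proof of Theorem~\ref{nec}.

Now let $X$ have (C), and let $P$ satisfy (S) but not (T). By Lemma~\ref{cones}(ii) we may assume that $P$ is pointed. By \eqref{pol} there are $g_n\in P\cap\Sp^*$ with $0\in\cl\co\{g_n|\;n\in\N\}$, and Lemma~\ref{cones}(iii) yields $0\in\cl\{g_n|\;n\in\N\}$. Let $\mathcal H$ be the selective coideal of Lemma~\ref{sel}. For $m\in\N$ put
$$
\mathcal A_m:=\big\{S\subset\N\,\big|\;\exists\,\varphi\in m\B^{**}\mbox{ with }\la\varphi,g_n\ra\ge1\mbox{ for all }n\in S\big\}.
$$
This is the projection of a closed subset of the compact space $2^\N\times(m\B^{**},w^*)$, so it is closed in $2^\N$. Thus $\mathcal A:=\bigcup_m\mathcal A_m$ is a Borel set. Take $H\in\mathcal H$ from Mathias' theorem for $\mathcal A$.

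By (S), the sequence $(g_n)_{n\in H}$ is not weak$^*$ null. Hence some $x\in X$ satisfies $\la g_n,x\ra\ge1$ for infinitely many $n\in H$, so some infinite subset of $H$ lies in $\mathcal A$. By the choice of $H$, we get $H\in\mathcal A_m$ for some $m$. The convex set $A:=\co\{g_n|\;n\in H\}\subset P$ then consists of functionals of norm at least $1/m$, and $0\in\cl A$ because $H\in\mathcal H$. \h

Together with \cite{BLM}, the theorem shows that in spaces with (E) the relative interior assumed in \cite[Theorem~1.21]{M} is automatically nonempty for closed convex SNC sets. For ordering cones this reads as follows.

\begin{Corollary}{\bf(sequential test for interior points).} Let $X$ have {\rm(E)}, and let $K\subset X$ be a closed convex cone with dense span. Then ${\rm int}\,K\ne\emptyset$ if and only if every weak$^*$ null sequence of functionals that are nonnegative on $K$ is norm null.
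\end{Corollary}
{\bf Proof.} The dual cone $P:=-N(0;K)$ is pointed. The inclusion $v+\B\subset K$ is equivalent to $\|f\|\le\la f,v\ra$ on $P$, which implies (S). Conversely, (S) gives (T) by Theorem~\ref{char}, and Lemma~\ref{cones}(iii) supplies such a vector $v$. \h

\begin{Corollary}{\bf(classes in which (C) is the exact condition).}\label{classes} Suppose that $X$ is a dual space, or has a Markushevich basis, or has density less than $\pp$. Then every closed convex SNC subset of $X$ is CEL if and only if $X$ has {\rm(C)}.
\end{Corollary}
{\bf Proof.} By Theorems~\ref{nec} and \ref{char}, it suffices to derive (E) from (C). Let $A\subset X^*$ be bounded and convex, and let $f\in\cl A$. Using \eqref{pol} and rational convex combinations, find a countable set $A_0\subset A$ with $f\in\cl A_0$.

Let $X=Y^*$. If $Y$ contained $\ell_1$, then $X$ would have $\ell_\infty$ as a quotient. Lifting a copy of $\ell_1(\omega_1)$ from $\ell_\infty$ to $X$ would contradict (C). By Goldstine's theorem and \eqref{pol}, there is a separable closed subspace $Y_0\subset Y$ whose weak$^*$ closure $Y_0^{**}\subset X^*$ contains $A_0$, and hence $f$. Since $Y_0$ is separable and does not contain $\ell_1$, weak$^*$ closures of bounded sets in $Y_0^{**}$ consist of limits of sequences from these sets \cite{BFT,OR}. Thus a sequence from $A_0$ converges to $f$.

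If $X$ has a Markushevich basis and (C), then $(\B^*,w^*)$ is a Corson compact \cite{VWZ}. In such a compact space closures again consist of limits of sequences.

Finally, let $X$ have density less than $\pp$. List $A_0$ as $(a_n)$, repeating each element infinitely often. In $\cl A$ the point $f$ has a base of fewer than $\pp$ weak$^*$ neighborhoods $U$, and the sets $\{n\,|\;a_n\in U\}$ have infinite finite intersections. The definition of $\pp$ gives a subsequence converging to $f$. \h

Further spaces with (N) come from the following permanence result.

\begin{Proposition}{\bf(three-space property).}\label{three} If $Y$ is a closed subspace of $X$ and both $Y$ and $X/Y$ have {\rm(N)}, then $X$ has {\rm(N)}.
\end{Proposition}
{\bf Proof.} Suppose that a dual cone $P\subset X^*$ satisfies (S) but not (T). The dual cone $P\cap Y^\perp\subset(X/Y)^*$ satisfies (S) and hence (T). So there is a finite-dimensional subspace $Z\subset X$ such that $Q:=P\cap Z^\perp$ meets $Y^\perp$ only at zero. By Lemma~\ref{cones}(ii), $Q$ satisfies (S) but not (T).

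Let $R\colon X^*\to Y^*$ be the restriction map. If $(f_k)\subset Q$ is bounded and $(Rf_k)$ is weak$^*$ null, then all weak$^*$ cluster points of $(f_k)$ lie in $Q\cap Y^\perp=\{0\}$, and so $\|f_k\|\to0$ by (S). In particular, there is $c>0$ with $\|Rf\|\ge c\|f\|$ on $Q$. Therefore $R(Q)$ is weak$^*$ closed by the Krein--\v Smulian theorem, and it satisfies (S). Since $Y$ has (N), the cone $R(Q)$ satisfies (T). Then so does $Q$, a contradiction. \h

\begin{Remark}{\bf(comparing (N) with (E)).} {\rm Separable spaces and reflexive spaces have (E). The Johnson--Lindenstrauss spaces \cite{JL} contain $c_0$ with a Hilbert quotient, so all of them have (N) by Proposition~\ref{three}, although they are not weakly compactly generated. Avil\'es, Mart\'inez-Cervantes, and Rodr\'iguez \cite{AMR} proved under CH that some of these spaces fail (E). Hence under CH the first implication in \eqref{main} is strict.}
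\end{Remark}

\section{SNC Cones and Sequential Dual Balls}

The dual ball is {\em weak$^*$ sequential} if all of its weak$^*$ sequentially closed subsets are weak$^*$ closed. In that case every point in the closure of a subset lies in the closure of a countable part of it, so $X$ has (C) by \eqref{pol}. One might expect this condition to make sequences as good as nets for normal compactness. We show under $\pp=\cc$ that it does not.

The space will be a sublattice of $\ell_\infty(\cc)$, where $\cc$ is viewed as an ordinal and the lattice operations are pointwise. Given $\tau\le\cc$ and functions $x_t\in\ell_\infty(\cc)$ for $t<\tau$, let $X_t$, $t\le\tau$, be the closed span of $\{x_s|\;s<t\}$. Call the family {\em admissible} if for all $t<\tau$:
\begin{itemize}
\item[(a)] $\supp x_t:=\{s\,|\;x_t(s)\ne0\}$ is a countable subset of $[0,t]$, $x_t(t)=1$, and $0\le x_t(s)\le1/2$ for $s\ne t$;
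\item[(b)] $x_t\wedge x\in X_t$ for every $x\in X_t$.
\end{itemize}
Each element of $X_t$ then has countable support contained in $[0,t)$. We write $\delta_s$ for evaluation at $s$. The next lemma needs no additional axioms.

\begin{Lemma}{\bf(spaces spanned by admissible families).}\label{adm} Let $(x_t)_{t<\tau}$ be admissible.

{\bf(i)} $X_\tau$ is a sublattice of $\ell_\infty(\cc)$, and each $X_t$, $t\le\tau$, is an order ideal in it.

{\bf(ii)} The map $\mu\mapsto\sum_s\mu(s)\delta_s$ is an isometric lattice isomorphism of $\ell_1(\tau)$ onto $X_\tau^*$.

{\bf(iii)} For countable $S$, the space $\{x\in X_\tau|\;\supp x\subset S\}$ is separable and has a separable dual. Thus $X_\tau$ is Asplund.

{\bf(iv)} The dual ball of $X_\tau$ is weak$^*$ sequential.
\end{Lemma}
{\bf Proof.} We prove (i) by induction on $\tau$. We have $X_{t+1}=X_t\oplus\R x_t$, and (b) gives $|x_t-x|=x_t+x-2(x_t\wedge x)\in X_{t+1}$ for $x\in X_t$. Hence $X_{t+1}$ is a sublattice, and $X_t=\{x\in X_{t+1}|\;x(t)=0\}$ is an ideal in it. For a limit $\tau$, the space $X_\tau$ is the closure of an increasing union of sublattices. If $0\le u\le x\in X_t$ with $t<\tau$, and $u=\lim u_n$ with $u_n$ in this union, then $u=\lim(u_n^+\wedge x)\in X_t$. This proves (i).

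Let $t<\tau$, $0\le z\in X_\tau$, and $n\ge z(t)$. By (i), $z\wedge nx_t\in X_{t+1}$, and so $(z\wedge nx_t)-z(t)x_t\in X_t$. Consequently, every positive $g\in X_\tau^*$ that vanishes on $X_t$ satisfies
\begin{equation}\label{atom}
\la g,z\ra\ge\la g,z\wedge nx_t\ra=\la g,x_t\ra\,z(t).
\end{equation}

To prove (ii), take a positive $f\in X_\tau^*$ and define recursively $g_t:=f-\sum_{s<t}c_s\delta_s$ and $c_t:=\la g_t,x_t\ra$. We claim that $g_t$ is well defined, positive, and zero on $X_t$. The successor step is \eqref{atom}. If the claim holds below a limit ordinal $t$, then $\sum_{s\in F}c_s\delta_s\le f$ for each finite $F\subset[0,t)$. Evaluation at $\max_{s\in F}x_s$ gives $\sum_{s\in F}c_s\le\|f\|$. So the series converges in norm, and the claim passes to $t$. In the end $g_\tau=0$, i.e., $f=\sum_sc_s\delta_s$ with $c_s\ge0$, and the same evaluation gives $\sum_sc_s=\|f\|$.

The map in (ii) is injective, as one sees by evaluating at $x_t$ for the least $t$ with $\mu(t)\ne0$. It carries the positive cone onto the positive cone and preserves norms there. It is therefore an isometric lattice isomorphism. By the Hahn--Banach theorem, the dual of the space in (iii) is a quotient of $\ell_1(S)$. Every separable subspace of $X_\tau$ lies in such a space, and (iii) follows.

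For (iv) we first show that
\begin{equation}\label{half}
\big\{s\,\big|\;|z(s)|>\|z\|/2+\ve\big\}\;\mbox{ is finite for all }\;z\in X_\tau,\;\ve>0.
\end{equation}
It suffices to check that $\|g\|\le1/2$ whenever $g\in X_\tau^*$ is the limit along a free ultrafilter on $\tau$. Suppose $g\ne0$, and let $t$ be least with $c:=\la g,x_t\ra\ne0$. Then $0<c\le1/2$ by (a). Since $g$ preserves minima, \eqref{atom} shows for $z\ge0$ and large $n$ that
$$
\la g,z\ra=\min\{\la g,z\ra,nc\}=\la g,z\wedge nx_t\ra=cz(t).
$$
Thus $g=c\delta_t$, and \eqref{half} holds.

Next we claim that, for sequences in $X_\tau^*=\ell_1(\tau)$,
\begin{equation}\label{kk}
\big[\mu_n\stackrel{w^*}{\to}\mu,\;\;\|\mu_n\|\le R,\;\;\|\mu_n-\mu_m\|\ge d\mbox{ for }n\ne m\big]\Longrightarrow\|\mu\|\le R-d/4.
\end{equation}
Pass to a subsequence that converges coordinatewise to some $\nu\in\ell_1(\tau)$ and for which $r:=\lim\|\mu_n-\nu\|$ exists. Then $r\ge d/2$ and $\|\nu\|+r=\lim\|\mu_n\|\le R$. Since $\mu_n-\nu\to0$ coordinatewise, \eqref{half} yields $|\la\mu-\nu,z\ra|\le r\|z\|/2$ for all $z\in X_\tau$. Hence $\|\mu\|\le\|\nu\|+r/2\le R-d/4$.

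Now let $A\subset X_\tau^*$ be bounded and weak$^*$ sequentially closed. By translation it is enough to prove that $0\in\cl A$ implies $0\in A$. Put
$$
\rho:=\sup_U\,\inf\big\{\|\mu\|\,\big|\;\mu\in A\cap U\big\}<\infty,
$$
where $U$ runs over the weak$^*$ closed weak$^*$ neighborhoods of zero. If $\rho=0$, then $A$ contains a norm null sequence, and we are done. Otherwise let $\ve:=\rho/20$, and fix $U$ with $\|\mu\|>\rho-\ve$ on $A\cap U$. The definition of $\rho$ lets us choose inductively $\mu_n\in A\cap U$ and unit vectors $z_n\in X_\tau$ with
$$
\|\mu_n\|<\rho+\ve,\qquad\la\mu_n,z_n\ra>\rho-\ve,\qquad|\la\mu_n,z_m\ra|<\ve\;\mbox{ for }\;m<n.
$$
Then $\|\mu_n-\mu_m\|\ge\rho-2\ve$ for $n\ne m$. Dual balls of Asplund spaces are weak$^*$ sequentially compact \cite[Chapter~XIII]{D}, so a subsequence converges weak$^*$ to some $\mu\in A\cap U$. By \eqref{kk}, $\|\mu\|\le\rho+\ve-(\rho-2\ve)/4<\rho-\ve$, contrary to the choice of $U$. \h

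\begin{Theorem}{\bf(an SNC cone that is not CEL in a space with (C)).}\label{ex} Assume $\pp=\cc$. There is an Asplund Banach lattice $X$ of density $\cc$ with weak$^*$ sequential dual ball whose positive cone is SNC, is not CEL, and has empty interior.
\end{Theorem}
{\bf Proof.} There are $\cc$ sequences of nonnegative unit vectors in $\ell_1(\cc)$. List them as $(\mu^t_k)_{k\in\N}$, $t<\cc$, so that each occurs cofinally often. Call $t$ {\em active} if all the $\mu^t_k$ are supported in $[0,t)$ and $\la\mu^t_k,x\ra\to0$ for each $x\in X_t$. We construct an admissible family $(x_t)_{t<\cc}$ such that
\begin{equation}\label{catch}
\limsup_{k\to\infty}\la\mu^t_k,x_t\ra\ge1/4\;\mbox{ for every active }\;t.
\end{equation}
Suppose that $(x_s)_{s<t}$ is admissible, and let $e_t$ be the characteristic function of $\{t\}$. If $t$ is not active, put $x_t:=e_t$. Then (b) holds because $e_t\wedge x=-x^-$ for $x\in X_t$.

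Let $t$ be active, and write $\mu_k:=\mu_k^t$. Let $S$ be the union of the sets $\supp x_s$ over $s\in\bigcup_k\supp\mu_k$. It is countable, so by Lemma~\ref{adm}(iii) the set
$$
G:=\{y\in X_t|\;0\le y\le1,\;\supp y\subset S\}
$$
has a countable dense subset $G_0$. For $0\le x\in X_t$ and $m\in\N$ define
$$
\Gamma(x,m):=\big\{(k,y)\in\N\times G_0\,\big|\;k\ge m,\;\;\la\mu_k,y\ra>1/2,\;\;\|y\wedge x\|<1/m\big\}.
$$
This set is nonempty. Indeed, take $k\ge m$ with $\la\mu_k,x\ra<1/(8m)$ and a finite set $F\subset\supp\mu_k$ of $\mu_k$-mass greater than $3/4$. Put
$$
y:=\Big(\max_{s\in F}x_s-2mx\Big)^+\in G.
$$
Then $\la\mu_k,y\ra>1/2$. Moreover $x(s)<1/(2m)$ wherever $y(s)>0$, so $\|y\wedge x\|\le1/(2m)$. Any element of $G_0$ close enough to $y$ gives a point of $\Gamma(x,m)$.

Since $\Gamma(x',m')\subset\Gamma(x,m)$ for $x'\ge x$ and $m'\ge m$, all finite intersections of these subsets of the countable set $\N\times G_0$ are infinite. Let $x$ range over a dense subset of the positive cone of $X_t$ of cardinality at most $|t|+\aleph_0<\pp$. The definition of $\pp$ gives a sequence $(k_n,y_n)$ that eventually lies in each of the corresponding sets $\Gamma(x,m)$. Hence $k_n\to\infty$, $\la\mu_{k_n},y_n\ra>1/2$ for large $n$, and by density
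\begin{equation}\label{un}
\|y_n\wedge x\|\to0\;\mbox{ whenever }\;0\le x\in X_t.
\end{equation}
Define $x_t:=e_t+\frac12\sup_ny_n$, with the supremum taken pointwise. Conditions (a) and \eqref{catch} are immediate. For $w_j:=\frac12\max_{n\le j}y_n\in X_t$ and $0\le x\in X_t$ we have
$$
0\le x_t\wedge x-w_j\wedge x\le\sup_{n>j}(y_n\wedge x),
$$
so $x_t\wedge x\in X_t$ by \eqref{un}. The identity $x_t\wedge x=(x_t\wedge x^+)-x^-$ extends this to all $x\in X_t$. Thus (b) holds, and the recursion is complete.

Put $X:=X_\cc$. By Lemma~\ref{adm} it is an Asplund Banach lattice with weak$^*$ sequential dual ball. Its density is $\cc$ because $\|x_t-x_s\|\ge1$ for $s<t$. Let $K$ be its positive cone, so that $-N(0;K)$ is the positive cone of $\ell_1(\cc)$. A weak$^*$ null sequence of unit vectors in the latter cone has countable total support, which is bounded in $\cc$. It would therefore be listed at an active index, contradicting \eqref{catch}. So $N(0;K)$ satisfies (S). On the other hand, each finite subset of $X$ is annihilated by some $\delta_t$. Hence (T) fails and ${\rm int}\,K=\emptyset$. Proposition~\ref{red}(ii) completes the proof. \h

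\begin{Corollary}{\bf(independence in density $\aleph_1$).} If ZFC is consistent, then it neither proves nor refutes the following statement: in every Banach space of density $\aleph_1$ with property {\rm(C)}, all closed convex SNC sets are CEL.
\end{Corollary}
{\bf Proof.} Martin's axiom with the negation of CH gives $\pp>\aleph_1$, and then the statement holds by Corollary~\ref{classes}. Under CH it fails by Theorem~\ref{ex}. \h

\begin{Remark}{\bf(on the construction and what remains open).} {\rm The recursion, which gives each escaping sequence a new cluster point, is in the spirit of Ostaszewski's construction \cite{O}. The factor $1/2$ in (a) is what makes the dual ball sequential; limits that lose a fixed fraction of the norm also appear in the preduals of $\ell_1$ studied in \cite{DHSW}. The positive cone of a space $C_0(L)$, with $L$ locally compact and noncompact, could not serve here. If that cone is SNC, then the point evaluations form a weak$^*$ sequentially closed set that is not weak$^*$ closed.

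Theorem~\ref{ex} applies in particular under the proper forcing axiom, under which (C) is equivalent to having a weak$^*$ sequential dual ball \cite{MP}. We have not decided whether a space with (C) and without (N), of some larger density, exists in ZFC alone. By Theorem~\ref{char} such a space would have (C) but not (E). Plichko and Yost \cite{PY} asked whether this is possible, and all the examples known to us use additional axioms; see \cite{AMR}.}
\end{Remark}

\end{document}
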